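\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{proposition}{Proposition}

\title{A Simpler Proof of the Characterization of\\ the Double Geometric Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of rewarding the path of agents that leads a requester to an answer in a social network. Zhang, Zhang and Zhao characterized the double geometric mechanism among path mechanisms with positive rewards. Their conditions are that no agent gains from fake identities, that no two adjacent agents (the last two included) gain by merging, and that every non-winner on the path earns at least a fixed fraction of her child's reward, with equality on paths of length two. We give a simpler proof. On the shortest path where a mechanism differs from the double geometric one, the differences alternate in sign, and the last condition forbids this. The argument is linear, and it uses that condition for the first two agents only.
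\end{abstract}

\section{Introduction}
Social networks allow a question to travel far beyond the acquaintances of the person who asks it. To keep it moving, the requester can pay both the agent who answers and the agents who passed the question along. Such payments invite two opposite manipulations. One agent may pose as a chain of several (a Sybil attack), and a chain of several agents may pose as one (collusion).

\citet{zzz} introduced the double geometric mechanism (DGM), which resists Sybil attacks and collusion by adjacent pairs. Their main result, Theorem~3 of their paper, states that it is the only such path mechanism that also has positive rewards, is split secure and meets a base condition. These terms are defined in Section~\ref{sec:model}.

This paper gives a simpler proof of that result. We subtract the DGM from the unknown mechanism and look at the shortest path on which something is left. The remainder must read $t,-t,t,\dots$, and its first two or three entries already force $t=0$. The argument needs positivity of just one reward, and split security at just two depths. For completeness, we also verify that the DGM has all the required properties. Throughout, the colluding pair may consist of the winner and her parent. The original proof uses this case as well, and we show that the theorem is false without it.

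\subsection{Related Work}
Query incentive networks go back to \citet{kr}. \citet{cebrian} analysed split contracts in that model, and \citet{chen} designed direct referral mechanisms against Sybil attacks. For dominant strategies, \citet{nath} proved that positive rewards cannot resist both Sybil attacks and collusions of every size. The split security inequality also appears in their work. More recently, \citet{zt} placed the DGM in a larger family of geometric mechanisms.

The only earlier proof of the characterization that we know is that of \citet{zzz}. It starts from the observation that Sybil-proofness and 2-collusion-proofness together make each reward the sum of two rewards on a path one step longer. It then introduces three ratios of adjacent rewards and derives the relation $\gamma_2=\gamma(1+1/\gamma_1)-1$ among them. An induction, using split security at every depth, shows that all the ratios coincide. This yields a pair of recurrences, which are finally solved. We keep their starting observation and need none of the later steps.

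The sum rule itself is the backward Pascal recursion, which arises in the moment problem of \citet{hausdorff}; see \citet{gp} for an account. It is classical that a solution is determined by its first column, so that each new row has one degree of freedom. Our parameter $t$ is this degree of freedom, and subtracting a known solution is a standard way to prove uniqueness. What we add is the observation that split security at two consecutive depths bounds $t$ by zero from opposite sides. Our proofs rely on no outside result.

Section~\ref{sec:model} fixes the model and the properties. Section~\ref{sec:dgm} proves the characterization and then examines two of its hypotheses. Section~\ref{sec:con} concludes.

\section{The Model}\label{sec:model}
We work in the setting of \citet{zzz}, with the choice of the winning path made explicit. A requester $r$ sends a query to her neighbours in a network of agents. Each agent chooses the neighbours to whom she forwards it and, if she holds the answer, whether to offer it. Answers are verifiable, so they cannot be faked. The depth of an agent is her distance from $r$ along forwarding edges.

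Call a path from $r$ \emph{available} if it follows forwarding edges and ends at an agent who offers the answer. The \emph{winning path} $(r,i_1,\dots,i_n)$ is a shortest available path. Ties are broken by a random order drawn independently of the agents' choices. This path has length $n$, agent $i_j$ has depth $j$, and $i_n$ is the \emph{winner}.

\begin{definition}
A \textbf{path mechanism} is given by a real \textbf{reward function} $x(j,n)$, defined for integers $1\le j\le n$. When the winning path has length $n$, it pays $x(j,n)$ to $i_j$. All other agents receive nothing.
\end{definition}

The first three properties concern participation and cost.

\begin{definition}
A path mechanism is
\begin{itemize}
\item \textbf{incentive compatible (IC)} if no agent can earn more than she does by being truthful, that is, by offering the answer if she holds it and forwarding to all her neighbours if she does not;
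\item \textbf{strongly individually rational (SIR)} if $x(j,n)>0$ for all $j\le n$;
\item \textbf{budget constrained (BC)} if $\sum_{j=1}^n x(j,n)$ is bounded above by a constant independent of $n$.
\end{itemize}
\end{definition}

The next two exclude the manipulations described in the introduction.

\begin{definition}
A path mechanism is \textbf{Sybil-proof (SP)} if
\begin{equation}\label{eq:sp}
x(j,n)\ge\sum_{k=0}^m x(j+k,n+m)\qquad\text{for all } j\le n \text{ and } m\ge1.
\end{equation}
It is \textbf{2-collusion-proof (2-CP)} if
\begin{equation}\label{eq:cp}
x(j,n)\le x(j,n+1)+x(j+1,n+1)\qquad\text{for all } j\le n.
\end{equation}
\end{definition}

The case $j=n$ of \eqref{eq:cp} says that the winner and her parent do not gain by merging. The index range printed in Definition~6 of \citet{zzz} leaves this case out, but their proof of the characterization uses it, and Definition~8 of \citet{zt} includes it. Proposition~\ref{prop:range} shows that it has to be included.

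The last property relates an agent's reward to that of her child.

\begin{definition}
Fix $0<\rho<1$. A path mechanism is \textbf{$\rho$-split secure at depth $j$} if
\begin{equation}\label{eq:ss}
x(j,n)\ge\rho\,x(j+1,n)\qquad\text{for all } n>j.
\end{equation}
It is \textbf{$\rho$-split secure ($\rho$-SS)} if this holds at every depth. It meets the \textbf{$\rho$-base condition} if $x(1,2)=\rho\,x(2,2)$.
\end{definition}

\section{Double Geometric Mechanism}\label{sec:dgm}
We now recall the mechanism of \citet{zzz}, check its properties, and prove that they determine it.

\begin{mechanism}
For $0<\alpha<1$ and $\delta>0$, the \textbf{$(\alpha,\delta)$-DGM} is the path mechanism with reward function
\[ g(j,n)=(1-\alpha)^{j-1}\alpha^{n-j}\delta. \]
\end{mechanism}

The following is their Theorem~2, which they state for $\rho/(1+\rho)\le\alpha<1/2$. The proof of uniqueness does not depend on it.

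\begin{theorem}\label{thm:exist}
Every $(\alpha,\delta)$-DGM is IC, SIR, BC, SP and 2-CP. It is $\rho$-SS if $\alpha\ge\rho/(1+\rho)$, and it meets the $\rho$-base condition if $\alpha=\rho/(1+\rho)$.
\end{theorem}

\begin{proof}
SIR is clear, and the last two claims follow from $g(j,n)=\frac{\alpha}{1-\alpha}\,g(j+1,n)$. For $m\ge0$, the binomial expansion of $((1-\alpha)+\alpha)^m=1$ gives
\[ \sum_{k=0}^m g(j+k,n+m)=g(j,n)\sum_{k=0}^m(1-\alpha)^k\alpha^{m-k}\le g(j,n). \]
This is SP. Equality holds for $m=1$, which gives 2-CP. The case $j=n=1$ gives BC with bound $\delta$.

For IC, fix an agent $i$, the choices of the others and the tie-breaking order. The depth $j$ of $i$ does not depend on her own choice. A deviation pays nothing unless the resulting winning path $P$ contains $i$, so assume it does and let $n'$ be its length. If $i$ is truthful instead, then $P$ or its initial part ending at $i$ is available. The available paths that avoid $i$ are unchanged, and they all lose to $P$. Hence she lies on a winning path of length $n\le n'$ and earns $g(j,n)\ge g(j,n')$.
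\end{proof}

We come to the main theorem. Its second sentence is Theorem~3 of \citet{zzz}.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$ and $\alpha=\rho/(1+\rho)$. Every IC, SIR, BC, SP, 2-CP and $\rho$-SS path mechanism that meets the $\rho$-base condition is an $(\alpha,\delta)$-DGM. In fact, it suffices to assume $x(1,1)>0$, SP, 2-CP, the $\rho$-base condition, and $\rho$-split security at depths $1$ and $2$.
\end{theorem}

\begin{proof}
Let $g$ be the $(\alpha,\delta)$-DGM with $\delta=x(1,1)$, and put $e=x-g$. Both functions satisfy \eqref{eq:cp} with equality: $x$ by 2-CP and SP with $m=1$, and $g$ because $\alpha+(1-\alpha)=1$. Therefore
\begin{equation}\label{eq:sum}
e(j,n)+e(j+1,n)=e(j,n-1)\qquad\text{for all } j<n.
\end{equation}
Also, $g$ satisfies \eqref{eq:ss} with equality, because $\alpha=\rho(1-\alpha)$. So $e$ inherits from $x$ the base condition and split security at depths $1$ and $2$.

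Suppose $e\ne0$, and take the least $n$ for which the row $e(1,n),\dots,e(n,n)$ is not zero. Then $n\ge2$ by the choice of $\delta$, and by \eqref{eq:sum} the row is
\[ t,\ -t,\ t,\ \dots\qquad\text{with } t\ne0. \]
If $n=2$, the base condition says $t=-\rho t$. If $n\ge3$, split security at depths $1$ and $2$ says $t\ge-\rho t$ and $-t\ge\rho t$. Either way $(1+\rho)t=0$, a contradiction.
\end{proof}

Intuitively, once the rewards on shorter paths are fixed, the requester can only raise all odd positions and lower all even ones by the same amount, or the reverse. The DGM pays each parent exactly her guaranteed share, so either change underpays one of the first two agents. On a path of length two the second agent has no child, and the base condition supplies the missing inequality.

This completes the characterization. The two examples below show that two of its hypotheses cannot be dropped.

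\subsection{Range of Collusion-proofness}
We first justify the range $j\le n$ in \eqref{eq:cp}.

\begin{proposition}\label{prop:range}
For every $0<\rho<1$, there is an IC, SIR, BC, SP and $\rho$-SS path mechanism that meets the $\rho$-base condition and satisfies \eqref{eq:cp} for all $j<n$, but is not a DGM.
\end{proposition}

\begin{proof}
Take the $(\rho/(1+\rho),1)$-DGM and raise $x(1,1)$ from $1$ to $2$. This entry occurs only on the larger side of \eqref{eq:sp}. It does not occur in \eqref{eq:ss}, in the base condition, or in \eqref{eq:cp} with $j<n$. SIR and BC persist. So does IC, whose proof used only that rewards are nonnegative and nonincreasing in $n$. However, $x(1,1)\ne x(1,2)+x(2,2)$, whereas every DGM has equality here.
\end{proof}

\subsection{Depth of Split Security}
Next, we show that split security at depth $1$ alone is not enough.

\begin{proposition}\label{prop:depth}
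For every $0<\rho<1$, there is an IC, SIR, BC, SP and 2-CP path mechanism that meets the $\rho$-base condition and is $\rho$-split secure at depth $1$, but is not a DGM.
\end{proposition}

\begin{proof}
Let $\alpha=\rho/(1+\rho)<1/2$ and $0<\epsilon<\alpha$. Let $x$ be the sum of the $(\alpha+\epsilon,1)$-DGM and the $(\alpha-\epsilon,1)$-DGM. The first five properties hold for each summand by Theorem~\ref{thm:exist}, and they are preserved by addition. For $n\ge2$,
\[ x(1,n)-\rho\,x(2,n)=(1+\rho)\,\epsilon\,\bigl((\alpha+\epsilon)^{n-2}-(\alpha-\epsilon)^{n-2}\bigr). \]
This is zero for $n=2$ and positive for $n\ge3$, which gives the base condition and split security at depth $1$. It also shows that $x(1,n)/x(2,n)$ depends on $n$, which is not the case in a DGM.
\end{proof}

\section{Conclusion}\label{sec:con}
We have reproved the characterization of the double geometric mechanism by examining the shortest path on which it could fail. Given Sybil-proofness, 2-collusion-proofness for all adjacent pairs, the base condition and $x(1,1)>0$, split security at the first two depths determines the mechanism up to scale. Split security at the first depth alone does not. Our argument depends on rewards being a function of depth and path length only, and we have not addressed mechanisms that reward several paths of a network at once.

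\begin{thebibliography}{8}

\bibitem[Cebrian et~al.(2012)]{cebrian}
Manuel Cebrian, Lorenzo Coviello, Andrea Vattani, and Panagiotis Voulgaris.
Finding red balloons with split contracts: robustness to individuals' selfishness.
In \emph{Proceedings of STOC}, pages 775--788, 2012.

\bibitem[Chen et~al.(2013)]{chen}
Wei Chen, Yajun Wang, Dongxiao Yu, and Li Zhang.
Sybil-proof mechanisms in query incentive networks.
In \emph{Proceedings of EC}, pages 197--214, 2013.

\bibitem[Gnedin and Pitman(2008)]{gp}
Alexander Gnedin and Jim Pitman.
Moment problems and boundaries of number triangles.
arXiv:0802.3410, 2008.

\bibitem[Hausdorff(1921)]{hausdorff}
Felix Hausdorff.
Summationsmethoden und Momentfolgen I.
\emph{Mathematische Zeitschrift}, 9:74--109, 1921.

\bibitem[Kleinberg and Raghavan(2005)]{kr}
Jon Kleinberg and Prabhakar Raghavan.
Query incentive networks.
In \emph{Proceedings of FOCS}, pages 132--141, 2005.

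\bibitem[Nath et~al.(2012)]{nath}
Swaprava Nath, Pankaj Dayama, Dinesh Garg, Yadati Narahari, and James Zou.
Mechanism design for time critical and cost critical task execution via crowdsourcing.
In \emph{Proceedings of WINE}, pages 212--226, 2012.

\bibitem[Zhang and Tang(2023)]{zt}
Youjia Zhang and Pingzhong Tang.
Collusion-proof and Sybil-proof reward mechanisms for query incentive networks.
In \emph{Proceedings of AAAI}, 2023. arXiv:2302.06061.

\bibitem[Zhang et~al.(2020)]{zzz}
Yao Zhang, Xiuzhen Zhang, and Dengji Zhao.
Sybil-proof answer querying mechanism.
In \emph{Proceedings of IJCAI}, pages 422--428, 2020. arXiv:2005.13224.

\end{thebibliography}

\end{document}
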